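# A Minimax Theory for Zero-Shot Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-shot predictor is built from $N$ image–caption pairs and $M$ prompts. Existing guarantees add an error in $N$ to an error in $M$. We determine the minimax error for all $N$ and $M$, up to logarithmic factors, when the marginal laws of images and captions are known. We do so on finite alphabets and on Hölder classes, for both squared error and classification. The answer is not additive. Prompts multiply the pre-training sample, and over a range of $M$, pre-training needs only as many pairs as it takes to *detect* that images and captions are dependent. A dual encoder trained without knowledge of the task attains the minimax error by averaging prompt embeddings.

## 1 Introduction

A CLIP model (Radford et al., 2021) sorts images into classes for which it has seen no labeled image. It draws on two sources of data. Pre-training pairs $(X_i,Z_i)_{i\le N}$ of images and captions produce encoders $\alpha$ and $\beta$. The user then supplies prompts $(Y_j,Z'_j)_{j\le M}$, which are captions with labels attached, and predicts with

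$$\hat\eta(x)=\frac1M\sum_{j=1}^M\langle\alpha(x),\beta(Z_j')\rangle\,r(Y_j).\tag{1}$$

Here $r$ encodes the label. With one-hot $r$ and equally many prompts per class, taking the largest coordinate of (1) is the usual rule for zero-shot prediction (ZSP).

Mehta and Harchaoui (2025) identified the function that (1) should estimate. They split the distance to the supervised Bayes predictor into residual dependence, prompt bias and estimation error. Their bounds on the estimation error, like the others we know of, add a pre-training error in $N$ to a prompting error in $M$. These bounds vanish only if one can learn either the dependence between images and captions or the label of a caption.

An additive bound leaves no room for prompts to make up for weak pre-training. Yet Mehta and Harchaoui report that weaker models gained more from better prompting. This suggests the following question.

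> *For which pairs $(N,M)$ is zero-shot prediction possible, and does a task-agnostic dual encoder succeed whenever any method does?*

**Contributions.** Section 2 defines the problem and a spectral dual encoder. Section 3 answers the question. With $k$ images, $D$ captions and mean square contingency at most $J-1$, the minimax squared error is

$$\frac JM+\frac kN+\min\left\{\frac{kD}{NM},\ \frac{\sqrt{kD}}N+\sqrt{\frac{JD}{NM}}\right\},$$

capped at one and up to a logarithm (Theorem 2). Theorem 3 gives the corresponding rate for all Hölder smoothness levels of the information density and of the task. The lower bounds apply to learners that see the prompts during pre-training, while the upper bounds use (1) with task-agnostic encoders.

Section 4 shows that ZSP can succeed when neither the information density nor the caption labels can be learned. It also shows that pre-training which is linear in the data is polynomially suboptimal, and that knowledge of the caption marginal is essential.

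**Related Work.** Chen et al. (2024) gave early zero-shot guarantees for CLIP. Oko et al. (2025) bound the zero-shot error by the excess contrastive risk plus $O(1/M)$, and Li et al. (2026) follow the same route. Yamane et al. (2021) study the same two-sample design as mediated uncoupled learning, and bound the error by a sum of Rademacher complexities. Tinati and Tu (2026) obtain exact, additive asymptotics for pre-training followed by supervised regression in fixed dimension. Several of these works cover richer encoder classes than ours and do not assume known marginals. None determines the minimax trade-off between $N$ and $M$.

Our proofs build on two other lines of work.

The first is the estimation of quadratic and bilinear functionals by undersmoothing and sample splitting (Bickel and Ritov, 1988; Robins et al., 2008, 2009; Newey and Robins, 2018). Variance terms of the form $D/(NM)$ are familiar there. For $N=M$ and non-smooth tasks, the two product terms in Theorem 3 have the exponents found by Robins et al. (2009) for a scalar functional and by Kennedy et al. (2024) for pointwise treatment effects.

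The second is subspace estimation in unbalanced matrices, where the threshold $\sqrt{kD}$ and the removal of diagonal terms are known (Florescu and Perkins, 2016; Cai and Zhang, 2018; Cai et al., 2021).

We show that these two mechanisms together determine the complexity of ZSP, without a low-rank or eigengap assumption. The second matters when $N\gg M$, the usual situation in ZSP.

## 2 Theoretical Framework

**Prediction Setup.** We use the framework of Mehta and Harchaoui (2025). The pairs are i.i.d. from a *pre-training distribution* $Q$ with marginals $Q_X,Q_Z$. Its *information density* is $\mathsf R=\mathrm dQ/\mathrm d(Q_X\otimes Q_Z)$. Its *mean square contingency* is $I(X;Z)=\|\mathsf R-1\|^2_{L^2(Q_X\otimes Q_Z)}$.

The prompts are i.i.d. from a *prompt distribution* $\rho$ and are independent of the pairs. The encoding $r$ takes values in a Euclidean unit ball. The target is the *indirect predictor*

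$$\eta_\rho=\mathbf Mg_\rho,\qquad g_\rho(z)=\mathbb E_\rho[r(Y)\mid Z=z],\qquad \mathbf Mg(x)=\mathbb E_Q[g(Z)\mid X=x].$$

**Assumption 1.** The marginals $Q_X,Q_Z$ are known to the learner, and $\rho_Z=Q_Z$.

The first part is the limit of plentiful unpaired images and text, a regime that Mehta and Harchaoui (2025, Appendix D.2) leave open. The second part is the case in which their information density bound is consistent. It can be relaxed: if $\mathrm dQ_Z/\mathrm d\rho_Z$ is known and at most $\kappa$, weighting the prompts by it gives all our upper bounds with $M/\kappa$ in place of $M$ (Appendix B.1).

**Minimax Risks.** For binary labels $r(y)=y\in\{\pm1\}$ and a class $\mathcal P$ of pairs $(Q,\rho)$, let

$$\mathrm{MSE}(\mathcal P)=\inf_{\hat\eta}\sup_{\mathcal P}\mathbb E\|\hat\eta-\eta_\rho\|^2_{L^2(Q_X)},\qquad
\mathrm{Exc}(\mathcal P)=\inf_{\hat y}\sup_{\mathcal P}\mathbb E\int|\eta_\rho|\,\mathbb 1\{\hat y\ne\operatorname{sign}\eta_\rho\}\,\mathrm dQ_X.$$

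The infima range over all randomized procedures that use both samples and the marginals. The second quantity is the excess classification risk when $\eta_\rho$ is the regression function. Taking $\hat y=\operatorname{sign}\hat\eta$ shows that $\mathrm{Exc}^2\le\mathrm{MSE}$.

**A Spectral Dual Encoder.** Let $\phi$ and $\psi$ be feature vectors with orthonormal coordinates in $L^2(Q_X)$ and $L^2(Q_Z)$. Suppose that $\|\phi\|^2\le k$ and $\|\psi\|^2\le D$ pointwise, so that $\dim\phi\le k$ and $\dim\psi\le D$. Put

$$C=\mathbb E_Q[\phi(X)\psi(Z)^\top],\qquad\theta=\mathbb E_{Q_Z}[\psi(Z)g_\rho(Z)^\top],\qquad\eta_{\phi,\psi}(x)=(C\theta)^\top\phi(x).$$

Thus $\eta_{\phi,\psi}$ is obtained by projecting $g_\rho$ onto the span of $\psi$, applying $\mathbf M$, and projecting onto the span of $\phi$.

Let $\hat C_1,\hat C_2,\hat C_3$ be the empirical versions of $C$ on three disjoint batches of $n$ pairs. Let $\Pi_d$ project onto the eigenvectors of the $d$ largest eigenvalues of

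$$\hat G=\tfrac12\big(\hat C_1\hat C_2^\top+\hat C_2\hat C_1^\top\big),$$

with $\Pi_0=0$, and $\Pi_d=\mathrm{Id}$ for $d\ge\dim\phi$. Among projectors of its rank, $\Pi_d$ maximizes the sum of $\langle\psi(Z_i),\psi(Z_j)\rangle\langle\Pi\phi(X_i),\Pi\phi(X_j)\rangle$ over $i$ in batch 1 and $j$ in batch 2. It therefore aligns distinct images with similar captions.

For $\Pi=\Pi_d$ or $\Pi=\mathrm{Id}$, we use (1) with

$$\alpha(x)=\Pi\phi(x),\qquad\beta(z)=\Pi\hat C_3\psi(z).\tag2$$

A sum of such predictors again has the form (1), by concatenating the encoders. We call encoders *task-agnostic* if they do not depend on the prompts. Their tuning may depend on the number $M$ and on the class.

## 3 Minimax Guarantees for ZSP

We first give a bound for arbitrary spaces and features, and then show that it is sharp in two models. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, except in the Hölder model, where the constants may depend on the class.

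**Theorem 1.** *Under Assumption 1, let $T=\|\theta\|_F^2\le1$, $\Lambda=\sup_z\|C\psi(z)\|^2$ and $L=\log(3kDn)$. With $\Pi=\mathrm{Id}$,*

$$\mathbb E\|\hat\eta-\eta_{\phi,\psi}\|^2_{L^2(Q_X)}\le\frac{\|C\|_F^2}M+\frac{Tk}n+\frac{k\dim\psi}{nM}.\tag3$$

*With $\Pi=\Pi_d$,*

$$\mathbb E\|\hat\eta-\eta_{\phi,\psi}\|^2_{L^2(Q_X)}\lesssim\frac{\|C\|_F^2}M+\frac{dD}{nM}+T\left[\sigma_{d+1}(C)^2+\frac{L(k+\sqrt{kD})}n+\sqrt{\frac{L\Lambda}n}\right].\tag4$$

The score $\langle\alpha,\beta\rangle$ can have variance of order $dD/n$, which may be far larger than one. This variance enters (4) divided by $M$, because averaging over prompts also averages the pre-training noise.

**Example 1: Finite Alphabets.** For integers $k,D$ and $2\le J\le\min(k,D)$, let $\mathcal P(k,D,J)$ contain the pairs $(Q,\rho)$ with $\rho_Z=Q_Z$ such that:

- $Q_X$ and $Q_Z$ are discrete, with all atoms of mass at least $1/k$ and $1/D$, respectively;
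- $1+I(X;Z)\le J$.

The task $g_\rho$ is arbitrary.

**Theorem 2.** *For all $N,M\ge1$, let*

$$\Psi=\min\left\{1,\ \frac JM+\frac kN+\min\left(\frac{kD}{NM},\ \frac{\sqrt{kD}}N+\sqrt{\frac{JD}{NM}}\right)\right\}.$$

*Then, for $\mathcal P=\mathcal P(k,D,J)$,*

$$\Psi\lesssim\mathrm{Exc}(\mathcal P)^2\le\mathrm{MSE}(\mathcal P)\lesssim\Psi\log(kDN).$$

*The upper bound is attained by (1) with task-agnostic encoders. It holds for every encoding $r$, and so does not depend on the number of classes.*

Up to constants and the logarithm, a small error $\varepsilon$ is therefore attainable exactly when

$$M\ge\frac J\varepsilon\qquad\text{and}\qquad N\ge\frac1\varepsilon\left[k+\min\left(\frac{kD}M,\ \sqrt{kD}+\frac{JD}{\varepsilon M}\right)\right].$$

To interpret this, suppose that $D\ge k\ge J/\varepsilon$. With the fewest possible prompts, one needs $D/\varepsilon$ pairs. The requirement then falls in proportion to $1/M$ until it reaches $\sqrt{kD}/\varepsilon$. That is the cost of testing independence, with known uniform marginals, at squared total variation distance $\varepsilon$ (cf. Paninski, 2008). Further prompts do not reduce it until $M=\sqrt{kD}$. It then falls again and reaches $k/\varepsilon$ at $M=D$.

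A supervised learner with $N\gg k$ labeled images has error of order $k/N$. We have $\Psi\asymp k/N$ if and only if $M\gtrsim JN/k$ and $D\lesssim\max(k,M)$.

Theorem 2 also completes the decomposition of Mehta and Harchaoui. Let $P$ be an evaluation distribution of $(X,Y,Z)$ with binary $Y$ and $P_{X,Z}=Q$, and let $\eta_\star=\mathbb E_P[Y\mid X]$. The *residual dependence* is the mean square contingency of $X$ and $Y$ given $Z$, averaged over $Z$. The *prompt bias* is $\|g_\rho-\mathbb E_P[Y\mid Z]\|_{L^2(Q_Z)}^2$.

**Corollary 1.** *Let $a,b\in[0,1]$. Consider all $(Q,\rho)\in\mathcal P(k,D,J)$ and all such $P$ with residual dependence at most $a$ and prompt bias at most $b$. The minimax value of $\mathbb E\|\hat\eta-\eta_\star\|^2_{L^2(Q_X)}$ lies between constant multiples of $a+b+\Psi$ and $a+b+\Psi\log(kDN)$.*

**Example 2: Hölder Classes.** Let $Q_X$ and $Q_Z=\rho_Z$ be uniform on $[0,1]^p$ and $[0,1]^q$. Fix $H\ge2$, $s>0$, and $t,u\ge0$ with $t+u>0$. Let $\mathcal H$ be the class defined by

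$$\sup_z\|\mathsf R(\cdot,z)\|_{C^s}\le H,\qquad\sup_x\|\mathsf R(x,\cdot)\|_{C^t}\le H,\qquad\|g_\rho\|_{C^u}\le H.$$

Here $C^0$ denotes bounded measurable functions with the supremum norm. The case $u=0$ puts all smoothness on $\mathsf R$, as in the information density approach of Mehta and Harchaoui. The case $t=0$ puts all caption smoothness on the task, as in their conditional mean approach.

**Theorem 3.** *Let $\bar t=t+u$ and $\bar q=q+pt/s$. For all $N,M\ge1$, let*

$$\Phi=\frac1M+N^{-\frac{2s}{2s+p}}+(NM)^{-\frac{2\bar t}{2\bar t+q}}+\min\left\{(NM)^{-\frac{2\bar t}{2\bar t+\bar q}},\ N^{-\frac{4\bar t}{4t+\bar q}}\right\}.$$

*Then $\Phi\lesssim\mathrm{Exc}(\mathcal H)^2\le\mathrm{MSE}(\mathcal H)\lesssim\Phi\log^3(2N)$. The upper bound is attained by (1) with task-agnostic encoders.*

If $t+u\ge q/2$, the first two terms dominate, and ZSP attains the supervised rate plus $1/M$. For rougher problems, every term can matter. When $s=t$ and $u=0$, the last rate is $N^{-4s/(4s+p+q)}$, the squared testing rate of Ingster (1987) in dimension $p+q$.

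For example, $s=t=1$, $u=0$, $p=4$, $q=12$ and $M=N^\mu$ give five regimes:

| $\mu$ | $[0,\frac16]$ | $[\frac16,\frac25]$ | $[\frac25,\frac45]$ | $[\frac45,2]$ | $[2,\infty)$ |
|---|---|---|---|---|---|
| Minimax rate | $M^{-1}$ | $(NM)^{-1/7}$ | $N^{-1/5}$ | $(NM)^{-1/9}$ | $N^{-1/3}$ |

The classical rate for estimating $\mathsf R$ in this example is $N^{-1/9}$. A bound that contains the estimation error of $\mathsf R$ cannot improve on that rate for any $M$.

## 4 Separations

The next three results show which parts of the approach are necessary. Here $k$ and $D$ are even.

**Prediction without Generalization in Pre-Training.** On $\mathcal P(2,D,2)$, the trivial estimates $\hat{\mathsf R}\equiv1$ and $\hat g\equiv0$ have $L^1$ error at most one.

**Proposition 1.** *On $\mathcal P(2,D,2)$, every estimator of $\mathsf R$, and every estimator of $g_\rho$, has worst-case expected $L^1$ error at least $1-2(N+M)/D$.*

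At $N\asymp M\asymp D^{2/3}$, neither function can be estimated asymptotically better than trivially. Nevertheless, (3) gives zero-shot error $O(D^{-1/3})$.

**Learning the Representation.** Call pre-training *linear* if $\langle\alpha(x),\beta(z)\rangle=N^{-1}\sum_iK(x,z;X_i,Z_i)$, where $K$ may depend on the marginals, the sample sizes and independent randomness. The Radon–Nikodym estimator analyzed by Mehta and Harchaoui has this form given its unpaired sample.

**Proposition 2.** *With linear pre-training, the worst-case squared error of (1) on $\mathcal P(k,D,2)$ is at least $\min\{1/4,\ kD/(16NM)\}$.*

For $k=D$, $N\asymp D^{5/4}$ and $M\asymp D^{1/4}$, all such methods are inconsistent, while $\Psi\asymp D^{-1/4}$.

**The Value of Unpaired Text.** Theorem 2 shows that $N=M\gg\sqrt D$ suffices on $\mathcal P(2,D,2)$. Without the caption marginal, the requirement is nearly the square of this.

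**Proposition 3.** *For every $\xi\in(0,1)$ there is $c_\xi>0$ with the following property. If $D$ is large enough and $N+M\le D^{1-\xi}$, every learner that is not given $Q_Z$ has worst-case excess risk at least $c_\xi$ on $\mathcal P(2,D,2)$.*

## 5 Conclusion

We determined the trade-off between pre-training pairs and prompts in a finite model and in a nonparametric one. Neither task-agnostic pre-training nor the averaging rule (1) costs more than logarithmic factors. The accuracy of the pre-trained score can greatly understate its value for ZSP.

The logarithmic gaps remain open, as does adaptation to unknown class parameters. Our encoders are spectral methods on fixed features. We do not show that networks trained with the CLIP loss attain these rates.

# Appendix

## A Notation and Technical Background

For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\sigma_i$ is the $i$th largest singular value. We write $\mathrm{MI}$ for Shannon mutual information in nats.

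**Random Matrices.** Let $S$ be a sum of independent centered $d_1\times d_2$ matrices $S_i$, and let $c=4(1+2\lceil\log(d_1+d_2)\rceil)$. The main theorem of Tropp (2016) gives

$$(\mathbb E\|S\|^2)^{1/2}\le\sqrt{c\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}}+c\,\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}.$$

All matrices below have $c\lesssim L$. Hence, for i.i.d. copies $A_i$ of $A$,

$$\mathbb E\Big\|\frac1n\sum_{i=1}^n(A_i-\mathbb EA)\Big\|^2\lesssim\frac Ln\max\{\|\mathbb EAA^\top\|,\|\mathbb EA^\top A\|\}+\frac{L^2}{n^2}\,\mathbb E\max_i\|A_i\|^2.\tag5$$

**Piecewise Polynomials.** Let $S_l$ be the $L^2$ projector onto piecewise polynomials of degree at most $\lceil\max(s,t,u)\rceil$ on the dyadic cubes of side $2^{-l}$ in $[0,1]^q$. Put $S_{-1}=0$ and $\Delta_l=S_l-S_{l-1}$.

By rescaling a single cube, $S_l$ is uniformly bounded on $L^\infty$, and its kernel is $O(2^{lq})$ on the diagonal. Since it reproduces polynomials, Taylor's theorem gives, for $a\in\{s,t,u\}$,

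$$\|f-S_lf\|_\infty+\|\Delta_lf\|_\infty\lesssim2^{-la}\|f\|_{C^a}.\tag6$$

The same facts hold on $[0,1]^p$, with $p$ in place of $q$.

**Coins.** A *coin* is a $\{\pm1\}$-valued variable. A coin of mean $\mu$ has Kullback–Leibler divergence between $\mu^2/2$ and $\mu^2$ from a fair coin. Suppose a uniform sign $v$ is observed through $n$ conditionally independent coins whose means equal $\delta v$ up to known signs. Its posterior mean $\mu$ then satisfies

$$\mathbb E\mu^2\le2\,\mathrm{MI}(v;\text{coins})\le2n\delta^2.\tag7$$

## B Upper Bounds

### B.1 Decomposing the Error

Put $E_a=\hat C_a-C$ and $\hat\theta=M^{-1}\sum_j\psi(Z'_j)r(Y_j)^\top$. By orthonormality, the error in Theorem 1 is the squared Frobenius norm of

$$\Pi\hat C_3\hat\theta-C\theta=-(\mathrm{Id}-\Pi)C\theta+\Pi E_3\theta+\Pi\hat C_3(\hat\theta-\theta).$$

Condition on $\Pi$. The matrices $E_3$ and $\hat\theta-\theta$ are independent and centered, so the three terms are orthogonal in expectation. For a fixed matrix $A$,

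$$\mathbb E\|A(\hat\theta-\theta)\|_F^2\le\frac{\mathbb E\|A\psi(Z)\|^2}M=\frac{\|A\|_F^2}M.$$

The prompts enter only through this inequality and the unbiasedness of $\hat\theta$. With importance weights bounded by $\kappa$, both hold with $M/\kappa$ in place of $M$.

Next,

$$\mathbb E\|E_3\theta\|_F^2\le\frac{\mathbb E[\|\phi\|^2\|\theta^\top\psi\|^2]}n\le\frac{kT}n,\qquad
\mathbb E\|\Pi\hat C_3\|_F^2\le\|C\|_F^2+\frac{\mathbb E[\|\Pi\phi\|^2\|\psi\|^2]}n.$$

The last numerator is at most $\min\{k\dim\psi,\ D\operatorname{rank}\Pi\}$. This proves (3), and reduces (4) to the following lemma.

### B.2 Controlling the Learned Subspace

**Lemma 1.** *Let $\nu=L\sqrt{k(k+D)}/n$ and $\lambda=\nu+\sqrt{L\Lambda/n}$. Then $\mathbb E\|(\mathrm{Id}-\Pi_d)C\|^2\lesssim\sigma_{d+1}(C)^2+\lambda$.*

*Proof.* Since $\|C\|\le1$, we may assume $\nu\le1$. In particular, $Lk\le n$.

*Step 1: the linear terms.* Let $G=CC^\top$ and $W=(G+\lambda\,\mathrm{Id})^{-1/2}C$. Then $\|W\|\le1$ and $\|W\psi\|^2\le\Lambda/\lambda$. For $A=\phi(X)(W\psi(Z))^\top$,

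$$\|\mathbb EAA^\top\|\le\Lambda/\lambda,\qquad\|\mathbb EA^\top A\|\le k,\qquad\|A\|^2\le k\Lambda/\lambda.$$

By (5), for $a=1,2$,

$$\mathbb E\|E_aW^\top\|^2\lesssim\frac{Lk}n+\frac{L\Lambda}{\lambda n}\Big(1+\frac{Lk}n\Big)\lesssim\lambda.\tag8$$

*Step 2: the quadratic term.* Condition on batch 2 and apply (5) to batch 1 with $A=\phi(X)(E_2\psi(Z))^\top$. Write $V=\int\|E_2\psi(z)\|^2\phi(x)\phi(x)^\top\mathrm dQ(x,z)$, and let $Z_1,\dots,Z_n$ be the captions of batch 1. We obtain

$$\mathbb E\|E_1E_2^\top\|^2\lesssim\frac Ln\,\mathbb E\big[k\|E_2\|^2+\|V\|\big]+\frac{L^2k}{n^2}\,\mathbb E\max_i\|E_2\psi(Z_i)\|^2.\tag9$$

We bound the three expectations by applying (5) to batch 2.

First, take $A=\phi(X)\psi(Z)^\top$. This gives

$$\mathbb E\|E_2\|^2\lesssim\frac{L(k+D)}n+\frac{L^2kD}{n^2}\lesssim\frac{L(k+D)}n.$$

Second, fix $Z_1,\dots,Z_n$ and let $A$ be block diagonal, with the column vectors $\phi(X)\langle\psi(Z),\psi(Z_i)\rangle$ as its blocks. Each block has expected squared norm at most $kD$, and squared norm at most $kD^2$. Hence

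$$\mathbb E\max_i\|E_2\psi(Z_i)\|^2\lesssim\frac{LkD}n+\frac{L^2kD^2}{n^2}.$$

Third, let $A$ map a vector $e$ to the function

$$(x,z)\mapsto\langle e,\phi(x)\rangle\,\langle\psi(Z),\psi(z)\rangle\,\phi(X)$$

in $L^2(Q;\mathbb R^{\dim\phi})$. The centered average of these operators maps $e$ to $\langle e,\phi(x)\rangle E_2\psi(z)$, so its squared norm is $\|V\|$. All ranges lie in a fixed space of dimension at most $k^2D$, so (5) applies.

For a unit vector $e$, orthonormality gives $\|Ae\|^2\le k^2D$ and $\mathbb E\|Ae\|^2\le kD$. For a unit-norm function $f$, the $b$th coordinate of $A^\top f$ is $\phi(X)^\top F_b\psi(Z)$, where $F_b=\int\phi_b\,f\,\psi^\top\mathrm dQ$. By Bessel's inequality,

$$\mathbb E\|A^\top f\|^2\le k\sum_b\|F_b\|_F^2\le k\int\|\phi\|^2\|f\|^2\,\mathrm dQ\le k^2.$$

Thus $\mathbb E\|V\|\lesssim Lk(k+D)/n+L^2k^2D/n^2\lesssim Lk(k+D)/n$.

Substituting the three bounds into (9) yields

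$$\mathbb E\|E_1E_2^\top\|^2\lesssim\nu^2+\nu^2\frac{Lk}n+\nu^4\lesssim\nu^2.\tag{10}$$

*Step 3: comparing quadratic forms.* For a unit vector $e$,

$$e^\top(\hat G-G)e=e^\top E_1C^\top e+e^\top E_2C^\top e+e^\top E_1E_2^\top e.$$

Since $C^\top=W^\top(G+\lambda\,\mathrm{Id})^{1/2}$,

$$|e^\top E_aC^\top e|\le\|E_aW^\top\|\sqrt{e^\top Ge+\lambda}\le\tfrac14(e^\top Ge+\lambda)+\|E_aW^\top\|^2.$$

It follows that

$$\tfrac12G-\Gamma\,\mathrm{Id}\preceq\hat G\preceq\tfrac32G+\Gamma\,\mathrm{Id},\qquad\Gamma=\tfrac\lambda2+\|E_1W^\top\|^2+\|E_2W^\top\|^2+\|E_1E_2^\top\|.$$

By the right inequality, the $(d+1)$th eigenvalue of $\hat G$ is at most $\frac32\sigma_{d+1}(C)^2+\Gamma$. By the left inequality, every unit $e\in\ker\Pi_d$ then has $e^\top Ge\le3\sigma_{d+1}(C)^2+4\Gamma$. Finally, $\mathbb E\Gamma\lesssim\lambda$ by (8) and (10). ∎

This completes the proof of Theorem 1.

### B.3 Completing the Proof for Finite Alphabets

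If $\Psi\ge1/2$, the zero predictor suffices. Otherwise $N>4$, and we use four batches of size $n=\lfloor N/4\rfloor$, numbered $0,\dots,3$.

Let $\phi$ and $\psi$ consist of the normalized indicators of the atoms. Then $\eta_{\phi,\psi}=\eta_\rho$ and $\|C\|_F^2=1+I(X;Z)\le J$. Bound (3) gives the first branch of $\Psi$.

For the second branch we must control $\Lambda$. We do so by treating the most informative captions separately. Let $c_z$ and $\hat c_z$ be the columns of $C$ and $\hat C_0$, and let $\Xi=\max_z\|\hat c_z-c_z\|$. Apply (5) to the block diagonal matrix with blocks $\phi(X)\psi_z(Z)$. Each block has expected squared norm at most $k$, and squared norm at most $kD$. Therefore

$$\mathbb E\Xi^2\lesssim\frac{Lk}n+\frac{L^2kD}{n^2}.$$

Call *heavy* the $m=\lfloor nJ/k\rfloor$ captions with the largest $\|\hat c_z\|$, or all captions if there are fewer than $m$. Call the others *light*. Condition on batch 0 and split the coordinates of $\psi$ accordingly. The two resulting targets sum to $\eta_\rho$, and we sum the two predictors.

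On the heavy coordinates, use $\Pi=\mathrm{Id}$. By (3), the error is at most $J/M+k/n+km/(nM)\le2J/M+k/n$.

Now let $z$ be light. Among $z$ and the $m$ heavy captions, some $z'$ has $\|c_{z'}\|^2\le J/(m+1)\le k/n$. Since $\|\hat c_z\|\le\|\hat c_{z'}\|$, we get $\|c_z\|\le\sqrt{k/n}+2\Xi$. Also, $c_z/\sqrt{Q_Z(z)}=\mathbb E[\phi(X)\mid Z=z]$ has squared norm at most $k$. The light coordinates therefore satisfy

$$\Lambda\le\min\big\{k,\ D(\sqrt{k/n}+2\Xi)^2\big\}.$$

Use the first bound if $LD\ge n$ and the second otherwise. In both cases $\mathbb E\Lambda\lesssim LkD/n$, so $\mathbb E\sqrt{L\Lambda/n}\lesssim L\sqrt{kD}/n$.

Apply (4) to the light coordinates with $d=\lfloor\sqrt{JnM/D}\rfloor$, using $\sigma_{d+1}^2\le J/(d+1)$. The total error is at most a constant times

$$\frac JM+\frac{L(k+\sqrt{kD})}N+\sqrt{\frac{JD}{NM}}.$$

This proves the upper bound in Theorem 2. ∎

### B.4 Completing the Proof for Hölder Classes

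Put $\varepsilon=\Phi$, so that $\varepsilon\ge\max(1/M,1/N)$. If $\varepsilon\ge1/3$, use the zero predictor. Otherwise let $n=\lfloor N/3\rfloor$, and let $l_*$ be the least $l\ge0$ with $2^{-2l\bar t}\le\varepsilon$. For $0\le l\le l_*$, set

$$D_l=2^{lq},\qquad F_l=2^{-2lt},\qquad T_l=2^{-2lu},\qquad k_l=(T_l/\varepsilon)^{p/(2s)}.$$

Then $T_lF_l\gtrsim\varepsilon$ and $k_l\gtrsim1$.

Let $\psi_l$ be an orthonormal basis of the range of $\Delta_l$. Let $\phi_l$ be an orthonormal basis of the piecewise polynomials on a dyadic grid of $[0,1]^p$ with $\asymp k_l$ cubes, and let $S_l^X$ be the corresponding projector. Then $\|\psi_l\|^2\lesssim D_l$ and $\|\phi_l\|^2\lesssim k_l$. Our predictor is the sum over $l$ of the predictors built from $(\phi_l,\psi_l)$.

*Bias.* The target at level $l$ is $S_l^X\mathbf M\Delta_lg_\rho$, and

$$\eta_\rho-\sum_lS_l^X\mathbf M\Delta_lg_\rho=\mathbf M(\mathrm{Id}-S_{l_*})g_\rho+\sum_l(\mathrm{Id}-S_l^X)\mathbf M\Delta_lg_\rho.$$

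At a point $x$, the first term equals $\langle(\mathrm{Id}-S_{l_*})\mathsf R(x,\cdot),(\mathrm{Id}-S_{l_*})g_\rho\rangle$, which is $O(\sqrt\varepsilon)$ by (6). The $l$th summand equals

$$\int[(\mathrm{Id}-S_l^X)\mathsf R(\cdot,z)](x)\,\Delta_lg_\rho(z)\,\mathrm dz=O\big(k_l^{-s/p}\sqrt{T_l}\big)=O(\sqrt\varepsilon).$$

*Estimation error.* By (6), $\|\theta_l\|^2\lesssim T_l$. Moreover, $C_l\psi_l(z)=\int\phi_l(x)[\Delta_l\mathsf R(x,\cdot)](z)\,\mathrm dx$. Bessel's inequality and (6) give $\|C_l\|_F^2\le\Lambda_l\lesssim F_l$.

We claim that for all $l\le l_*$,

$$\frac{T_lk_l}N\lesssim\varepsilon,\qquad\frac{T_lF_l}\varepsilon\cdot\frac{D_l}{NM}\lesssim\varepsilon,\tag{11}$$

and that one of the following two inequalities holds for all $l\le l_*$:

$$\frac{k_lD_l}{NM}\lesssim\varepsilon\qquad\text{or}\qquad\frac{T_l\sqrt{k_lD_l}}N\lesssim\varepsilon.\tag{12}$$

Each left side is a geometric sequence in $l$, so it suffices to check the endpoints. At $l=0$, all four inequalities follow from $\varepsilon\ge1/M$ and $\varepsilon\ge N^{-2s/(2s+p)}$. The first sequence is non-increasing. At $l=l_*$,

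$$T_lF_l\asymp\varepsilon,\qquad D_l\asymp\varepsilon^{-q/(2\bar t)},\qquad k_lD_l\asymp\varepsilon^{-\bar q/(2\bar t)},\qquad T_l\asymp\varepsilon^{u/\bar t}.$$

So the second inequality of (11) follows from the third term of $\Phi$. The two alternatives in (12) follow from the two entries of the minimum in $\Phi$. This proves the claim.

Use $\Pi=\mathrm{Id}$ at level $l$ if the first alternative in (12) holds, or if $k_lD_l\le\varepsilon NM$. By (3) and (11), the error at that level is $O(\varepsilon)$.

At any other level, the second alternative holds and $k_lD_l>\varepsilon NM\ge N$. Hence $\sqrt{L\Lambda_l/n}\lesssim L\sqrt{k_lD_l}/N$. Take $d=\lceil T_lF_l/\varepsilon\rceil$, so that $T_l\,\sigma_{d+1}(C_l)^2\lesssim\varepsilon$. By (4), (11) and (12), the error is $O(L\varepsilon)$.

Both $L$ and the number of levels are $O(\log N)$. The triangle inequality gives total squared error $O(\varepsilon\log^3N)$, which is the upper bound in Theorem 3. ∎

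## C Lower Bounds

### C.1 A Coin Model

The model has $B$ blocks, each with $h$ rows and $m$ columns. Its unknowns are $W_{bij}\in[-\delta,\delta]$ and $\gamma_{bj}\in[-\tau,\tau]$, where $\delta,\tau\in(0,1]$.

Each of $N$ pre-training observations is a uniform location $(b,i,j)$ together with a coin of mean $W_{bij}$. Each of $M$ prompts is a uniform location $(b,j)$ together with a coin of mean $\gamma_{bj}$. The learner guesses the signs of

$$\zeta_{bi}=\frac1m\sum_jW_{bij}\gamma_{bj}.$$

Its *regret* is the expected average, over $(b,i)$, of $|\zeta_{bi}|\,\mathbb 1\{\text{the guess is wrong}\}$.

**Lemma 2.** *Let $c_0=1/32$. The minimax regret is $\gtrsim\delta\tau$ under each of the conditions*

- *(a) $h=m=1$ and $M\tau^2\le c_0B$;*
- *(b) $B=m=1$ and $N\delta^2\le c_0h$;*
- *(c) $B=1$ and $N^2\delta^4+NM\delta^2\tau^2\le c_0hm$.*

*It is $\gtrsim\delta\tau/\sqrt h$ under the condition*

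- *(d) $h$ is odd, either $h=1$ or $m\ge96h$, and $NM\delta^2\tau^2/h\le c_0B^2hm$.*

*Proof.* Let $\omega=(\omega_{bi})$ be independent uniform signs. In each case we construct a prior and a number $\zeta_0$ such that

$$\mathrm{MI}(\omega;\text{data})\le Bh/8,\qquad\mathbb P(\omega_{bi}\zeta_{bi}\ge\zeta_0)\ge7/8.\tag{13}$$

This suffices. By independence, $\mathrm{MI}(\omega_{bi};\text{data})$ is at most $1/8$ on average. A guess of $\omega_{bi}$ with error probability $e$ has $2(1/2-e)^2\le\mathrm{MI}(\omega_{bi};\text{data})$, by Fano's and Pinsker's inequalities. So the average error probability is at least $1/4$, and the regret is at least $\zeta_0/8$.

For (a), take $W=\delta$ and $\gamma_b=\tau\omega_b$. For (b), take $W_i=\delta\omega_i$ and $\gamma=\tau$. Comparison with fair coins bounds the information by $M\tau^2$ and $N\delta^2$, respectively. In both cases $\zeta_0=\delta\tau$.

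*A common bound for (c) and (d).* In these cases $\gamma_{bj}=\tau v_{bj}$, where the $v_{bj}$ are independent uniform signs, independent of $\omega$. The columns will be independent given $\omega$. All information quantities below are conditional on the locations.

Let $O$ and $O'$ be the pre-training and prompt coins. Since $O'$ is independent of $\omega$, the chain rule gives

$$\mathrm{MI}(\omega;O,O')\le\mathrm{MI}(\omega;O)+\mathrm{MI}(O;O'\mid\omega).$$

For one column, let $\mu=\mathbb E[v\mid O,\omega]$ and $\mu'=\mathbb E[v\mid O']$. Its two sets of coins are independent given $(v,\omega)$. Given $\omega$, their joint law therefore has density $1+\mu\mu'$ with respect to the product of their marginals.

Bounding Kullback–Leibler divergence by $\chi^2$-divergence, the column contributes at most $\mathbb E\mu^2\cdot\mathbb E\mu'^2$. By (7), $\mathbb E\mu'^2\le2\tau^2M/(Bm)$ after averaging over locations. The two sets of locations are independent, so summing over the $Bm$ columns gives

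$$\mathrm{MI}(\omega;O,O')\le\mathrm{MI}(\omega;O)+2M\tau^2\,\mathbb E\mu^2.\tag{14}$$

*Case (c).* Take $W_{ij}=\delta\omega_iv_j$, so that $\zeta_i=\delta\tau\omega_i$. By (7), $\mathbb E\mu^2\le2\delta^2N/m$.

Suppose a column has $n$ pre-training coins. Given $\omega$, their Kullback–Leibler divergence from fair coins is at most

$$\log(1+\chi^2)=\log\frac{(1+\delta^2)^n+(1-\delta^2)^n}2\le\binom n2\delta^4,$$

where we used $\binom n{2l}\le\binom n2^l/l!$. The expected number of pairs of observations that share a column is $\binom N2/m$. Thus (14) is at most

$$\frac{N^2\delta^4}{2m}+\frac{4NM\delta^2\tau^2}m\le\frac h8.$$

*Case (d).* Here we hide the task from pre-training entirely. Let $w_{bij}$ be independent uniform signs, and put

$$W_{bij}=\delta\,\omega_{bi}w_{bij},\qquad v_{bj}=\operatorname{sign}\Big(\sum_iw_{bij}\Big).$$

The array $W$ is independent of $\omega$, so $\mathrm{MI}(\omega;O)=0$.

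Fix a column and expand the majority function as $v=\sum_{S\neq\emptyset}a_S\prod_{i\in S}w_i$, with $\sum_Sa_S^2=1$. Given $(O,\omega)$, the $w_i$ are independent, with means $\mu_i$ say. Hence $\mu=\sum_Sa_S\prod_{i\in S}\mu_i$.

Given $\omega$ and the locations, the $\mu_i$ are independent, centered and bounded by one. Therefore, by (7),

$$\mathbb E\mu^2=\sum_Sa_S^2\,\mathbb E\prod_{i\in S}\mu_i^2\le\sum_Sa_S^2\,\mathbb E\mu_{\min S}^2\le\frac{2\delta^2N}{Bhm}.$$

So (14) is at most $4NM\delta^2\tau^2/(Bhm)\le Bh/8$.

Finally, $\omega_{bi}\zeta_{bi}/(\delta\tau)=m^{-1}\sum_jw_{bij}v_{bj}$ is an average of $m$ independent signs. Its mean is $h^{-1}\mathbb E|\sum_iw_i|\ge(3h)^{-1/2}$, by Hölder's inequality and $\mathbb E(\sum_iw_i)^4\le3h^2$. If $h=1$, the average equals one. Otherwise, Chebyshev's inequality shows that it falls below half its mean with probability at most $12h/m\le1/8$. Thus (13) holds with $\zeta_0=\delta\tau/(2\sqrt{3h})$. ∎

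### C.2 Embedding the Coin Model

Let $f_1,f_2$ be nonzero centered functions, bounded by one, on probability spaces $(U_1,\pi_1)$ and $(U_2,\pi_2)$. Images are triples $(b,i,x)\in[B]\times[h]\times U_1$. Captions are triples $(b',j,z)\in[B]\times[m]\times U_2$. Under the marginals, the indices are uniform and independent of $x\sim\pi_1$ and $z\sim\pi_2$. Define

$$\mathsf R=B\,\mathbb 1\{b=b'\}\big(1+W_{bij}f_1(x)f_2(z)\big),\qquad g_\rho(b,j,z)=\gamma_{bj}f_2(z).$$

The marginals do not depend on $(W,\gamma)$. Direct integration gives

$$1+I(X;Z)\le2B,\qquad\eta_\rho(b,i,x)=\|f_2\|_2^2\,\zeta_{bi}f_1(x).$$

The data can be simulated from the coin model. From a pre-training coin $o$, draw $(x,z)$ with density $1+of_1f_2$ with respect to $\pi_1\otimes\pi_2$. From a prompt coin $o$, draw $z\sim\pi_2$ and a label of mean $of_2(z)$.

A classifier $\hat y$ yields the guess $\hat y(b,i,x)\operatorname{sign}f_1(x)$, with $x$ drawn proportionally to $|f_1|\pi_1$. The excess risk of $\hat y$ is $\|f_1\|_1\|f_2\|_2^2$ times the regret of this guess. Lemma 2 therefore bounds $\mathrm{Exc}$ from below.

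### C.3 Completing the Proofs

**Theorem 2.** Let $U_1=U_2=\{\pm1\}$ be uniform, with $f_1,f_2$ the identity. The embedded instances lie in $\mathcal P(k,D,J)$ whenever $2B\le J$, $2Bh\le k$ and $2Bm\le D$. Below, $c>0$ is a small absolute constant.

Case (a), with $B=\lfloor J/2\rfloor$, $\delta=1$ and the largest admissible $\tau$, gives $\mathrm{Exc}^2\gtrsim\min(1,J/M)$.

Case (b), with $h=\lfloor k/2\rfloor$, $\tau=1$ and the largest admissible $\delta$, gives $\mathrm{Exc}^2\gtrsim\min(1,k/N)$.

Case (c), with $h=\lfloor k/2\rfloor$, $m=\lfloor D/2\rfloor$ and $\tau=1$, gives

$$\mathrm{Exc}^2\gtrsim\delta^2=c\min\left\{1,\ \frac{kD}{NM},\ \frac{\sqrt{kD}}N\right\}.$$

Since $\min(x,y+z)\le\min(x,y)+\min(x,z)$, it remains to show that $\mathrm{Exc}^2\gtrsim\varepsilon$ for

$$\varepsilon=\min\left\{1,\ \frac{kD}{NM},\ \sqrt{\frac{JD}{NM}}\right\}.$$

By the first two cases, we may assume $\varepsilon\ge\max(J/M,k/N)$. Put $h_*=\min(k/J,1/\varepsilon)\ge1$. Then

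$$D\ge\varepsilon NM/k\ge M\ge J/\varepsilon\ge Jh_*.$$

Take $B=\lfloor J/2\rfloor$ and $m=\lfloor D/J\rfloor\ge h_*/2$. Let $h$ be the largest odd integer that is at most $\max(1,h_*/192)$. All size constraints hold, and

$$B^2hm\gtrsim Jh_*D=\min(kD,JD/\varepsilon)\ge\varepsilon NM.$$

Case (d), with $\tau=1$ and $\delta^2=c\varepsilon h\le1$, gives $\mathrm{Exc}^2\gtrsim\varepsilon$. ∎

**Theorem 3.** Take $B=1$, and divide $[0,1]^p$ and $[0,1]^q$ into $h$ and $m$ equal cubes. Identify each cube with a unit cube, and let $f_1,f_2$ be smooth with compact support in the interior. For a small constant $c$, the embedded instances lie in $\mathcal H$ whenever

$$\delta\le c\min(h^{-s/p},m^{-t/q}),\qquad\tau\le cm^{-u/q}.$$

We take equality unless stated otherwise. Each of the following choices gives one term of $\Phi$.

- Case (a), with $\tau=c/\sqrt M$, gives $1/M$.
- Case (b), with $h\asymp N^{p/(2s+p)}$, gives $N^{-2s/(2s+p)}$.
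- Case (d), with $h=1$ and $m\asymp(NM)^{q/(2\bar t+q)}$, gives $(NM)^{-2\bar t/(2\bar t+q)}$.

For the last term, let $\varepsilon$ be the minimum in $\Phi$. Take $m\asymp\varepsilon^{-q/(2\bar t)}$ and $h\asymp\varepsilon^{-pt/(2s\bar t)}$. Then

$$\delta^2\asymp c^2\varepsilon^{t/\bar t},\qquad\delta^2\tau^2\asymp c^4\varepsilon,\qquad hm\asymp\varepsilon^{-\bar q/(2\bar t)}.$$

The two entries of the minimum give $NM\delta^2\tau^2\lesssim c^4hm$ and $N^2\delta^4\lesssim c^4hm$. So case (c) applies for small $c$, and $\mathrm{Exc}^2\gtrsim\varepsilon$. ∎

**Corollary 1.** Theorem 1 of Mehta and Harchaoui (2025), with the constants from their Appendix C, gives $\|\eta_\rho-\eta_\star\|^2_{L^2(Q_X)}\le2a+2b$. Its regularity conditions hold on finite alphabets with $P_{X,Z}=Q$. Together with Theorem 2, this proves the upper bound.

The lower bound $\Psi$ follows by taking $P_{Y\mid X,Z}=\rho_{Y\mid Z}$. For the other two terms we use a two-point argument, as Yamane et al. (2021) do for a similar residual term. Let $X,Z$ be independent uniform signs, and let $g_\rho=0$.

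- The choices $\mathbb E_P[Y\mid X,Z]=\pm\sqrt a\,X$ have residual dependence $a$ and no prompt bias.
- The choices $\mathbb E_P[Y\mid X,Z]=\pm\sqrt b$ have prompt bias $b$ and no residual dependence.

The data have the same law under all four choices, so the minimax error is at least $\max(a,b)$. ∎

## D Proofs of the Separations

**Proposition 1.** Let $x\in\{\pm1\}$ and $(j,z)\in[D/2]\times\{\pm1\}$ have uniform marginals. Put $\mathsf R=1+v_jxz$ and $g_\rho=v_jz$, with independent uniform signs $v_j$.

At least $D/2-N-M$ indices $j$ occur in neither sample. For each of them, $v_j$ is uniform given the data. The conditional expected absolute error at each corresponding point is then at least one, for both functions. ∎

**Proposition 2.** Take uniform marginals on $k$ images and $D$ captions. Let $\|K\|$ be the $L^2$ norm of $K$ with four independent uniform arguments.

When $\mathsf R\equiv1$ and $g_\rho\equiv0$, the risk equals $M^{-1}\mathbb E\|\langle\alpha,\beta\rangle\|_{L^2}^2$. This is at least $\mathbb E\|K\|^2/(NM)$.

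Now pair up the images. Let $a$ take opposite signs on each pair, independently and uniformly across pairs. Define $b$ on the captions in the same way. For $\mathsf R=1+a(x)b(z)$ and $g_\rho=b$, we have $\eta_\rho=a$.

If the worst-case risk is at most $1/4$, then $\mathbb E\langle\hat\eta,a\rangle\ge1/2$ for every $(a,b)$. Averaging over $(a,b)$, with $X,Z,\tilde X,\tilde Z$ independent and uniform,

$$\frac12\le\mathbb E\Big[K(X,Z;\tilde X,\tilde Z)\,a(X)b(Z)\big(1+a(\tilde X)b(\tilde Z)\big)\Big]\le\frac{2\,\mathbb E\|K\|}{\sqrt{kD}}.$$

The last step uses $\mathbb E_a\,a(x)=0$ and Cauchy–Schwarz: the functions $\mathbb E_a[a(x)a(\tilde x)]$ and $\mathbb E_b[b(z)b(\tilde z)]$ have squared norms $2/k$ and $2/D$. Hence $\mathbb E\|K\|^2\ge kD/16$, which proves the claim. ∎

**Proposition 3.** We use moment matching, as Zeng et al. (2024) do for treatment effects with discrete covariates. Fix an integer $\ell\ge2$ with $\ell/(\ell+1)>1-\xi$, and let $m=\lfloor D/(2\ell+2)\rfloor$.

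Draw $w_1,\dots,w_m$ independently from $\{1,\dots,\ell\}$, with probabilities proportional to $\binom\ell w/w$. Put $\chi_j=(-1)^{w_j-1}$ and $\pi_j=w_j/(\ell+1)$. The $\ell$th finite difference annihilates polynomials of degree below $\ell$, so

$$\mathbb E[\chi\pi]=:c_\ell>0,\qquad\mathbb E[\chi\pi^i]=0\quad(2\le i\le\ell).\tag{15}$$

Let $\omega,v_1,\dots,v_m$ be independent uniform signs. A caption is a triple $(j,e,z)$. Here $j$ is uniform on $[m]$, $e$ is Bernoulli with mean $\pi_j$, and $z$ is an independent uniform sign. If $e=1$, set $X=v_jz$ and $Y=\omega\chi_jv_jz$. If $e=0$, let $X$ and $Y$ be independent fair coins.

Every such instance lies in $\mathcal P(2,D,2)$, and

$$\eta_\rho(x)=\omega x\cdot\frac1m\sum_j\chi_j\pi_j.$$

Condition on the indices $j$ of all observations, which are independent of the parameters. With probability at least $1-(N+M)^{\ell+1}/m^\ell=1-o(1)$, no index occurs more than $\ell$ times. Given $\omega$, the data at different indices are independent.

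Consider an index with $n\le\ell$ observations, of which $n_1$ have $e=1$. If those $n_1$ observations do not include both a pair and a prompt, averaging over $v_j$ removes $\omega$ from the likelihood. Otherwise $n_1\ge2$, and the likelihood is a constant multiple of

$$\mathbb E\big[\pi^{n_1}(1-\pi)^{n-n_1}(1\pm\omega\chi)\big].$$

By (15), this does not depend on $\omega$ either.

Thus, on an event of probability $1-o(1)$, the data are independent of $\omega$. By the law of large numbers, $m^{-1}\sum_j\chi_j\pi_j\to c_\ell$ in probability. Every learner therefore has excess risk at least $c_\ell/2-o(1)$ under this prior. ∎
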